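# A short proof of asymptotic normality for profile spline estimators in single-index coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Xu (2015) modeled nonlinear gene–environment interactions by a generalized partially linear single-index coefficient model. Their main theorem states that the profile spline quasi-likelihood estimator of the parameters is root-$n$ consistent and asymptotically normal. We give a short proof for their whole range of smoothness orders and spline dimensions, with an explicit remainder. We assume bounded covariates, a smooth concave quasi-log-likelihood, a nondegenerate design at the true index, and Hölder continuous projection coefficients. These conditions cover the maximizer over an $n^{-1/4}$-neighborhood of the true index. Further design, continuity and identifiability conditions cover the global maximizer. The only empirical-process tool is the maximal inequality for one fixed VC class. The limiting covariance agrees with the printed one in the saturated single-marker case, but an example shows that the printed formula needs a correction in general.

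## 1. Introduction

The effect of a genetic variant on a trait often depends on the environment, and the dependence need not be linear. To describe it, Ma and Xu (2015) introduced the generalized partially linear single-index coefficient model

$$
E(Y\mid X,Z,T)=g^{-1}(\eta^0),\qquad \eta^0=\sum_{\ell=1}^p m_\ell(X^\top\beta^0)Z_\ell+T^\top\alpha^0. \tag{1}
$$

Here $Z=(1,Z_2,\dots,Z_p)^\top$ holds the genetic factors, $X\in\mathbb R^{d_1}$ the environmental factors, and $T\in\mathbb R^{d_2}$ other covariates. The link $g$ is known and the functions $m_\ell$ are not. The vector $\beta^0$ has unit length and a positive first coordinate. The case $p=1$ is the model of Carroll et al. (1997).

Theorem 1 of Ma and Xu (2015) concerns functions $m_\ell$ of smoothness $r>3/2$, fitted by splines whose dimension $J$ satisfies

$$
\max\{n^{1/(2r+2)},\,n^{1/(4r-2)}\}\ll J\ll n^{1/4}. \tag{2}
$$

Related spline estimators were studied by Ma and Song (2015) for least squares, by Zhao et al. (2017) for quantile regression, and by Wang and Cao (2018) for quasi-likelihood with $p=1$. Kuchibhotla and Patra (2020) used smoothing splines, and Zhang et al. (2026) treated longitudinal data with undersmoothing. Ding and Nan (2011) proved a general theorem for parameters that appear inside an unknown function. It assumes a convergence rate and stochastic equicontinuity, so most of the work for model (1) remains to be done when it is applied.

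The difficulty is that the spline design moves with $\beta$. We handle this by cutting the covariate space into $J$ fixed blocks according to the *true* index. If $|\beta-\beta^0|\lesssim n^{-1/4}$, the index $X^\top\beta$ crosses only a bounded number of knots on each block. On a block, every fitted predictor and its gradient therefore belong to one fixed VC class. Summing a maximal inequality over the blocks gives a single bound that controls the score, the curvature and the remainders. No spline Gram matrix is inverted, the profiled coefficients are never differentiated, and no entropy calculation for a growing class is needed.

The ingredients have a history. Working with splines interval by interval is familiar from Huang (2003), and maximal inequalities with small envelopes from Kim and Pollard (1990). The use of concavity to obtain a rate follows Stone (1986) and Pollard (1991). The comparison along a least favorable path is the device of Shen (1997) and Murphy and van der Vaart (2000). Our contribution is the blockwise reduction, which makes these ideas sufficient on all of (2).

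Two points about the statement should be made at the outset. First, the regularity conditions of Ma and Xu appear in an online supplement that was not available to us. We state explicit conditions of the usual kind, and do not claim that they match the supplement word for word. Second, their printed covariance projects $X$ and then multiplies by $\sum_\ell m_\ell'Z_\ell$. In general the product must be projected. We prove the theorem in this corrected form.

Section 2 defines the estimator and states the results. Section 3 compares the two covariance formulas, and Section 4 discusses the scope of the argument. The conditions and all proofs are in Appendix A.

## 2. Estimation method

Write $W=(X,Z,T)$ and $\mu=g^{-1}$. We observe $n$ independent copies of $(W,Y)$ satisfying (1), with $\operatorname{var}(Y\mid W)=V\{\mu(\eta^0)\}$. As a function of the predictor, the quasi-log-likelihood $Q(\eta,y)$ has first and second derivatives

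$$
q_1(\eta,y)=\{y-\mu(\eta)\}\rho_1(\eta),\qquad q_2(\eta,y)=\{y-\mu(\eta)\}\rho_1'(\eta)-\rho_2(\eta),
$$

where $\rho_k=(\mu')^k/V(\mu)$.

Let $\beta=(\sqrt{1-|\beta_{-1}|^2},\beta_{-1}^\top)^\top$, with Jacobian $\mathbf J(\beta)=\partial\beta/\partial\beta_{-1}^\top$. The parameter $\theta=(\beta_{-1}^\top,\alpha^\top)^\top$, called $\theta_{-1}$ by Ma and Xu, ranges over $\Theta=\mathcal B\times\mathbb R^{d_2}$. Here $\mathcal B$ is a compact neighborhood of $\beta^0_{-1}$ in the open unit ball, on which $U_\beta=X^\top\beta$ takes values in a fixed interval $[a,b]$. Put $U=U_{\beta^0}$ and

$$
\Theta_n=\{\theta:\ |\beta_{-1}-\beta^0_{-1}|\le n^{-1/4}\}.
$$

This is a convex subset of $\Theta$ for large $n$.

Let $H_\ell$ be a space of splines of order $q$ on $[a,b]$, with simple knots and dimension $J_\ell$. The ratio of its longest to its shortest knot interval is bounded in $n$. The knots may depend on $\ell$. Set $J=\max_\ell J_\ell$ and $\mathcal S=H_1\times\dots\times H_p$. For $s\in\mathcal S$ define

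$$
\eta_{\theta,s}=s(U_\beta)^\top Z+T^\top\alpha,\qquad L_n(\theta,s)=\frac1n\sum_{i=1}^nQ\{\eta_{\theta,s}(W_i),Y_i\}.
$$

Profiling maximizes first over $s$ and then over $\theta$. Thus a *profile estimator over* a set $\Theta'$ is the first component of a maximizer of $L_n$ on $\Theta'\times\mathcal S$. No bound is imposed on $\alpha$ or on the spline coefficients.

Let $m=(m_1,\dots,m_p)^\top$ and $w=\rho_2(\eta^0)$. Denote by $\operatorname{Proj}_\beta$ the orthogonal projection, for the inner product $E(w\phi\psi)$, onto

$$
\mathcal M_\beta=\{f(U_\beta)^\top Z:\ E|f(U_\beta)|^2<\infty\}.
$$

It acts on vectors coordinatewise, and we omit the subscript at $\beta^0$. Define

$$
D=\begin{pmatrix}\{m'(U)^\top Z\}\,\mathbf J(\beta^0)^\top X\\ T\end{pmatrix},\qquad 
\widetilde D=D-\operatorname{Proj}(D),\qquad \Sigma=E(w\widetilde D\widetilde D^\top). \tag{3}
$$

We write $\operatorname{Proj}(D)=h(U)Z$, where $h$ is a matrix-valued function.

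**Theorem 1.** *Assume Conditions (C1)–(C4) of Appendix A, $J/\min_\ell J_\ell=O(1)$, and (2). With probability tending to one, a profile estimator over $\Theta_n$ exists. Every such estimator $\widehat\theta$ satisfies:*

*(i) (consistency) $|\widehat\theta-\theta^0|=O_p(n^{-1/2})$;*

*(ii) (asymptotic normality)*

$$
\sqrt n(\widehat\theta-\theta^0)=\Big(\frac1n\sum_{i=1}^n w_i\widetilde D_i\widetilde D_i^\top\Big)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\{Y_i-\mu(\eta_i^0)\}\rho_1(\eta_i^0)\widetilde D_i+O_p(\varepsilon_n),
$$

*where $\varepsilon_n=J^2/\sqrt n+\sqrt nJ^{1-2r}+\sqrt nJ^{-r-1}+J^{-1/2}\to0$. In particular, $\sqrt n(\widehat\theta-\theta^0)\to_d N(0,\Sigma^{-1})$.*

**Theorem 2.** *If Condition (C5) also holds, then with probability tending to one the profile estimators over $\Theta$ are exactly those over $\Theta_n$. Hence (i) and (ii) hold for the global maximizer.*

**Remark.** The first three terms of $\varepsilon_n$ correspond to the three restrictions in (2). By (i), $\widehat\theta$ is interior to $\Theta_n$ with probability tending to one. It is then a local maximizer of the profile criterion, and it solves the profile estimating equation whenever that criterion is differentiable there.

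## 3. Form of the asymptotic covariance

Let $S=m'(U)^\top Z$. The first block of $\widetilde D$ is $\mathbf J(\beta^0)^\top\{SX-\operatorname{Proj}(SX)\}$. The formula printed by Ma and Xu uses $\mathbf J(\beta^0)^\top S\{X-\operatorname{Proj}(X)\}$ instead.

The two agree if $\mathcal M$ contains every square-integrable function of $(U,Z)$, since $\operatorname{Proj}$ is then a weighted conditional expectation given $(U,Z)$. This covers $p=1$. It also covers one three-genotype marker with additive and dominance codes. They agree as well if $E(wX\mid U,Z)/E(w\mid U,Z)$ depends only on $U$. In general they differ.

**Example 1.** Let $X$ be uniform on the unit sphere of $\mathbb R^3$, let $\epsilon$ and $T$ be symmetric random signs, and let $N$ be standard normal, all independent. Put

$$
Z_2=\epsilon\sqrt{2+X_2},\qquad Y=X_1Z_2+N.
$$

This is model (1) with the identity link, $V=1$, $\beta^0=(1,0,0)^\top$, $\alpha^0=0$, $m_1=0$ and $m_2(u)=u$. The index is uniform on $[-1,1]$, and

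$$
D=(Z_2X_2,\ Z_2X_3,\ T)^\top,\qquad \operatorname{Proj}(\phi)=E(\phi\mid U)+\tfrac12Z_2E(Z_2\phi\mid U).
$$

The projections of $X_2$, $X_3$ and $T$ vanish, so the printed formula gives the information matrix $\operatorname{diag}(2/3,2/3,1)$. However, $\operatorname{Proj}(Z_2X_2)=Z_2(1-U^2)/4$, which has second moment $1/15$, while $\operatorname{Proj}(Z_2X_3)=0$. Thus $\Sigma=\operatorname{diag}(3/5,2/3,1)$.

Conditions (C1)–(C4) hold. So does (C5): every $U_\beta$ is uniform, the conditional moments entering $\operatorname{Proj}_\beta$ are polynomials in $(\beta,U_\beta)$, and $X_1$ is a function of $U_\beta$ only for $\beta=\beta^0$. The limiting variance of $\sqrt n\,\widehat\beta_2$ is therefore $5/3$, whereas the printed formula gives $3/2$.

## 4. Discussion

The proof uses only two conditional moments of $Y$ and loses no logarithmic factor in (2). It never takes a second derivative of a spline, so it covers linear splines when $r\le2$.

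The assumptions do exclude unbounded covariates and index densities that vanish at an end point. Part (a) of (C5) is especially strong, since the projections of $X$ in an open set of directions must all fill the same interval with density bounded below. Uniform bounds of this kind are common in the single-index literature, but this one should not be expected to hold when $d_1>3$. For that reason Theorem 1 imposes a density condition only at $\beta^0$. Without (C5), its estimator can be obtained from any pilot estimate of $\beta_{-1}$ with error $o_p(n^{-1/4})$. Indeed, with probability tending to one, the region within $n^{-1/4}/2$ of the pilot lies in $\Theta_n$ and contains every maximizer over $\Theta_n$.

We have not addressed the other results of Ma and Xu, which concern the estimated curves and the score tests.

## Appendix A. Conditions and proofs

### A.1. Conditions and notation

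A function is *Hölder of order* $\gamma$ if its derivative of order $\lceil\gamma\rceil-1$ is Hölder continuous with exponent $\gamma-\lceil\gamma\rceil+1$. Put $\lambda=\min(r-1,1)$.

**(C1)** $W$ is bounded. The density of $U$ is bounded away from zero and infinity on $[a,b]$. The eigenvalues of $E(ZZ^\top\mid U)$ are bounded away from zero.

**(C2)** Each $m_\ell$ is Hölder of order $r>3/2$, and $q\ge r$.

**(C3)** $\mu\in C^3(\mathbb R)$ has nonvanishing derivative, and $V$ is positive and $C^2$ on $\mu(\mathbb R)$. Also $q_2(\eta,y)\le0$ for all real $\eta$ and all $y$ in the range of $Y$.

**(C4)** $\Sigma$ is positive definite, and $h$ is Hölder of order $\lambda$.

The requirement on $h$ holds if the projections of the $X_kZ_\ell$ and $T_k$ have Lipschitz coefficient functions, because $\operatorname{Proj}$ commutes with multiplication by $m'_\ell(U)$. The last condition is used only in Theorem 2.

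**(C5)** (a) The two lower bounds in (C1) hold with $U_\beta$ in place of $U$, uniformly on $\mathcal B$. (b) $\operatorname{Proj}_\beta(\eta^0)$ and $\operatorname{Proj}_\beta(D)$ are $L_2$-continuous in $\beta$. (c) The model is identifiable: $\eta^0-T^\top\alpha\in\mathcal M_\beta$ only if $\theta=\theta^0$, and $T^\top\alpha\in\mathcal M_\beta$ only if $\alpha=0$.

We write $P_n$ and $P$ for the sample and population means. The norm $\|\cdot\|$ is that of $L_2[a,b]$, and suprema of functions of $W$ are taken over its support. Constants in $\lesssim$, and all $O_p$ and $o_p$ factors, are uniform in the parameters and functions under consideration. Inequalities are asserted for large $n$, on events with probability tending to one.

*Rates.* Put $\delta=\sqrt{J/n}+J^{-r}$ and $\tau=J\delta+J^{-1}$. By (2),

$$
\sqrt J\,\tau\le\sqrt n\,\delta\tau\le2\varepsilon_n\to0,\qquad n^{-1/2}\le\delta\le\tau,\qquad J^{-\lambda}\le\tau. \tag{A.1}
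$$

*The criterion.* Let $\xi=q_1(\eta^0,Y)$, $\kappa=-q_2(\eta^0,Y)$ and $M=1+|Y|$. Since $\eta^0$ is bounded, $w$ lies between positive constants, $E(M^2\mid W)\lesssim1$, and $0\le\kappa\lesssim M$. Moreover,

$$
E(\xi\mid W)=0,\qquad E(\xi^2\mid W)=E(\kappa\mid W)=w,\qquad |q_2(\eta^0+t,Y)+\kappa|\lesssim M|t|\quad(|t|\le1). \tag{A.2}
$$

Hence, for a small fixed $t_0>0$, the variable $\kappa_0=\min_{|t|\le t_0}\{-q_2(\eta^0+t,Y)\}$ satisfies $0\le\kappa_0\lesssim M$ and $E(\kappa_0\mid W)\gtrsim1$.

*Splines.* A function that is Hölder of order $\gamma\le q$ is within $O(J^{-\gamma})$ of a spline in $H_\ell$ in the supremum norm. If $\gamma>1$, the first derivatives are simultaneously within $O(J^{1-\gamma})$ (Schumaker, 2007, Theorem 6.20 and Corollary 6.21). Fix $s^0\in\mathcal S$, and a matrix $h_n$ with rows in $\mathcal S$, such that

$$
\|s^0-m\|_\infty\lesssim J^{-r},\qquad \|(s^0)'-m'\|_\infty\lesssim J^{1-r},\qquad \|h_n-h\|_\infty\lesssim J^{-\lambda}. \tag{A.3}
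$$

Derivatives at interior knots are taken from the right. For $f_\ell\in H_\ell$ and each knot interval $I$, the equivalence of norms on polynomials of fixed degree gives

$$
\sup_I f_\ell^2+J^{-2}\sup_I (f_\ell')^2\lesssim J\int_If_\ell^2. \tag{A.4}
$$

Throughout, a pair $(\theta,s)$ determines

$$
v=\theta-\theta^0,\qquad f=s-s^0,\qquad e=|v|+\|f\|,\qquad \phi_{\theta,s}=\eta_{\theta,s}-\eta_{\theta^0,s^0}.
$$

The approximation error $\omega=\eta_{\theta^0,s^0}-\eta^0$ belongs to $\mathcal M$, and $\|\omega\|_\infty\lesssim J^{-r}$.

### A.2. Three lemmas

Call a function of $W$ *elementary* if some $K$ half-spaces divide the covariate space into cells, on each of which it is a polynomial of degree at most $K$. A sum or product at most doubles $K$. We therefore fix one $K$, independent of $n$, large enough for all uses below.

The subgraph of an elementary function is a Boolean combination of a bounded number of polynomial inequalities of bounded degree. These functions thus form a VC-subgraph class. Its index stays bounded under the clipping $\bar\phi=(-1)\vee\phi\wedge1$ and under multiplication by a fixed function (van der Vaart and Wellner, 1996, Lemmas 2.6.15, 2.6.17 and 2.6.18).

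For a measurable VC-subgraph class with envelope $F$, the expected supremum of $|(P_n-P)\phi|^2$ is at most $CPF^2/n$, where $C$ depends only on the VC index (ibid., Theorems 2.6.7 and 2.14.1). Measurability holds here because the class has a Borel parametrization by a Euclidean space. Consequently, for a fixed square-integrable $\zeta=\zeta(W,Y)$ and a fixed set $A$,

$$
\Gamma(\zeta,A):=\sup_{\phi\text{ elementary}}|(P_n-P)\zeta1_A\bar\phi|\qquad\text{satisfies}\qquad E\,\Gamma(\zeta,A)^2\lesssim\frac{E(\zeta^21_A)}n. \tag{A.5}
$$

By scaling, $|(P_n-P)\zeta1_A\phi|\le\Gamma(\zeta,A)\sup_A|\phi|$ for every elementary $\phi$.

Divide $[a,b]$ into $J$ equal intervals. Let the *block* $A_j$ be the part of the support of $W$ on which $U$ lies in the $j$th interval, so that $P(A_j)\lesssim1/J$. Define

$$
\|\phi\|_*^2=\frac1J\sum_{j=1}^J\sup_{A_j}|\phi|^2.
$$

Then $(P|\phi|^2)^{1/2}\lesssim\|\phi\|_*\le\|\phi\|_\infty\le\sqrt J\|\phi\|_*$. A function is *blockwise elementary* if it agrees on each block with some elementary function.

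**Lemma 1.** *(a) For fixed $\zeta$ with $E\zeta^2<\infty$, uniformly over blockwise elementary $\phi$,*

$$
|(P_n-P)\zeta\phi|\le O_p(\sqrt{J/n})\,\|\phi\|_*.
$$

*(b) Uniformly over bounded $\phi$ and $\psi$, we have $P_nM|\phi\psi|\le O_p(1)\|\phi\|_*\|\psi\|_*$.*

*Proof.* Summing over blocks and applying the Cauchy–Schwarz inequality bounds the left side of (a) by $\{\sum_j\Gamma(\zeta,A_j)^2\}^{1/2}\sqrt J\|\phi\|_*$. The blocks are disjoint, so by (A.5) the sum has expectation $O(1/n)$.

Likewise, $\sum_j\{(P_n-P)M1_{A_j}\}^2$ has expectation at most $EM^2/n$. Hence $\max_jP_nM1_{A_j}=O_p(J^{-1}+n^{-1/2})=O_p(J^{-1})$. Another application of Cauchy–Schwarz gives (b). ∎

Let $D_{\theta,s}$ be the vector $D$ of (3) with $(\beta,s)$ in place of $(\beta^0,m)$. It is the gradient of $\eta_{\theta,s}$ in $\theta$. Splines of order $q\ge2$ are Lipschitz, so the chain rule holds in integrated form along smooth paths, even when $q=2$.

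**Lemma 2.** *For $(\theta,s)\in\Theta_n\times\mathcal S$, the function $\eta_{\theta,s}$ and the coordinates of $D_{\theta,s}$ are blockwise elementary, and*

$$
\|D_{\theta,s}-D\|_*\lesssim J\|f\|+J^{-\lambda}, \tag{A.6}
$$

$$
\phi_{\theta,s}=f(U)^\top Z+v^\top D+R,\qquad \|R\|_*\lesssim\min(|v|,n^{-1/4})\,(J\|f\|+J^{-\lambda}). \tag{A.7}
$$

*In particular, $\|R\|_*\le o(1)e$ and $\|\phi_{\theta,s}\|_*\lesssim e$.*

*Proof.* We have $|U_\beta-U|\lesssim n^{-1/4}\le1/J$. On each block, $U_\beta$ therefore visits a bounded number of knot intervals, which proves the first assertion. Each knot interval is also visited from a bounded number of blocks. So (A.4) gives

$$
\|f(U_\beta)\|_*\lesssim\|f\|,\qquad \|f'(U_\beta)\|_*\lesssim J\|f\|.
$$

By (A.3) and (C2), $|(s^0)'(U_\beta)-m'(U)|\lesssim J^{-\lambda}$. Also $|\mathbf J(\beta)-\mathbf J(\beta^0)|\lesssim1/J$. These bounds prove (A.6).

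Next, $R=\int_0^1v^\top(D_{\theta^0+tv,s}-D)\,dt$. The $T$-coordinates of the difference vanish, so only the part $\beta_{-1}-\beta^0_{-1}$ of $v$ contributes. Thus (A.6) gives (A.7). The last assertions follow from $Jn^{-1/4}\to0$. ∎

**Lemma 3.** *Let $\Theta'$ be $\Theta_n$ or $\Theta$, and let $\nu=o(J^{-1/2})$. Suppose that, uniformly on $\Theta'\times\mathcal S$,*

$$
e^2\le O_p(1)\,(P_n\kappa_0\phi_{\theta,s}^2+J^{-2r}),\qquad |P_n\xi\phi_{\theta,s}|\le O_p(\nu)\,e. \tag{A.8}
$$

*Then $e=O_p(\nu+J^{-r})$ uniformly over the pairs in $\Theta'\times\mathcal S$ with $L_n(\theta,s)\ge L_n(\theta^0,s^0)$. With probability tending to one, $L_n$ attains its maximum on $\Theta'\times\mathcal S$.*

*Proof.* The function $\Lambda(t)=Q(\eta^0,Y)+\xi t-Q(\eta^0+t,Y)$ is convex, vanishes at zero, and is at least $\kappa_0t^2/2$ on $[-t_0,t_0]$. Hence

$$
\kappa_0t^2\le2(1+|t|/t_0)\Lambda(t)\qquad\text{for all real }t.
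$$

Also $\Lambda(t)\lesssim Mt^2$ for $|t|\le1$. With $\phi=\phi_{\theta,s}$, the inequality $L_n(\theta,s)\ge L_n(\theta^0,s^0)$ gives

$$
P_n\Lambda(\phi+\omega)\le P_n\xi\phi+P_n\Lambda(\omega)\le O_p(1)(\nu e+J^{-2r}).
$$

By (A.4) and the boundedness of $(s^0)'$, we have $\|\phi\|_\infty\lesssim\sqrt Je$. Combining these bounds with $\phi^2\le2(\phi+\omega)^2+2\omega^2$ and (A.8), we obtain

$$
e^2\le O_p(1)(1+\sqrt Je)(\nu e+J^{-2r})\le o_p(1)e^2+O_p(\nu+J^{-r})e+O_p(J^{-2r}).
$$

This proves the rate. The pairs in question form a nonempty, closed and bounded subset of a finite-dimensional space, so the maximum is attained. ∎

### A.3. Proof of Theorem 1

*Step 1: a preliminary rate.* Since $\widetilde D$ is orthogonal to $\mathcal M$, Conditions (C1) and (C4) give

$$
Pw\{f(U)^\top Z+v^\top D\}^2=Pw\{(f+h^\top v)(U)^\top Z\}^2+v^\top\Sigma v\gtrsim\|f+h^\top v\|^2+|v|^2\gtrsim e^2.
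$$

By Lemma 2, $\phi=\phi_{\theta,s}$ therefore satisfies $P\kappa_0\phi^2\gtrsim e^2$ on $\Theta_n\times\mathcal S$. Moreover, $\|\phi^2\|_*\le\|\phi\|_\infty\|\phi\|_*\lesssim\sqrt Je^2$. Lemma 1(a) now gives

$$
|(P_n-P)\kappa_0\phi^2|\le O_p(J/\sqrt n)\,e^2,\qquad |P_n\xi\phi|\le O_p(\sqrt{J/n})\,e.
$$

Thus (A.8) holds with $\nu=\sqrt{J/n}$. A maximizer $(\widehat\theta,\widehat s)$ exists, and every maximizer has $e=O_p(\delta)$.

*Step 2: the score along a path.* Define

$$
\widetilde\theta=\theta^0+\Sigma^{-1}P_n\xi\widetilde D,\qquad \Delta=\widetilde\theta-\widehat\theta.
$$

Since $\widetilde\theta-\theta^0=O_p(n^{-1/2})$, we have $\widetilde\theta\in\Theta_n$ with probability tending to one, and $\Delta=O_p(\delta)$. For $0\le t\le1$, set

$$
\theta_t=\widehat\theta+t\Delta,\qquad s_t=\widehat s-t\,h_n^\top\Delta.
$$

This path stays in $\Theta_n\times\mathcal S$, and $e=O_p(\delta)$ along it. A subscript $t$ will denote evaluation at $(\theta_t,s_t)$. Put

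$$
\psi_t=\eta_{\theta_t,s_t}-\eta^0,\qquad G_t=D_{\theta_t,s_t}-h_n(U_{\beta_t})Z,\qquad G^0=D_{\theta^0,s^0}-h_n(U)Z.
$$

Then $d\psi_t/dt=\Delta^\top G_t$ for almost every $t$. By Lemma 2, (A.1), (A.3) and the Hölder continuity of $h$,

$$
\|\psi_t\|_*=O_p(\delta),\qquad \|G_t-\widetilde D\|_*=O_p(\tau),\qquad \|G^0-\widetilde D\|_*=O(\tau).
$$

As $\sqrt J\tau\to0$, it follows that $\|\psi_t\|_\infty=o_p(1)$ and $\|G_t\|_\infty=O_p(1)$. By (A.2), $q_1(\eta^0+\psi_t,Y)=\xi-\kappa\psi_t+O(M\psi_t^2)$. Lemma 1(b) therefore yields

$$
P_nq_1(\eta^0+\psi_t,Y)G_t=P_n\xi G_t-P_n\kappa\widetilde D\psi_t+O_p(\delta\tau). \tag{A.9}
$$

Consider the first term on the right. The difference $G_t-G^0$ is blockwise elementary, so $P_n\xi(G_t-G^0)=O_p(\delta\tau)$ by Lemma 1(a). The function $G^0-\widetilde D$ is nonrandom, so $P_n\xi(G^0-\widetilde D)=O_p(\tau/\sqrt n)$ by Chebyshev's inequality. Hence

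$$
P_n\xi G_t=P_n\xi\widetilde D+O_p(\delta\tau)=\Sigma(\widetilde\theta-\theta^0)+O_p(\delta\tau).
$$

For the second term, (A.7) gives $\psi_t=\omega+f_t(U)^\top Z+v_t^\top D+R_t$. The first two summands lie in $\mathcal M$, so their products with $\kappa\widetilde D$ have population mean zero. Also $P\kappa\widetilde DD^\top=\Sigma$. Consequently,

$$
\begin{aligned}
P_n\kappa\widetilde D\,\omega&=O_p(J^{-r}/\sqrt n)&&\text{by Chebyshev's inequality},\\
P_n\kappa\widetilde D\,f_t(U)^\top Z&=O_p(\delta^2)&&\text{by Lemma 1(a)},\\
P_n\kappa\widetilde D\,D^\top v_t&=\Sigma v_t+O_p(\delta/\sqrt n)&&\text{by Chebyshev's inequality},\\
P_n\kappa\widetilde D\,R_t&=O_p(\delta\tau)&&\text{by Lemma 1(b) and (A.7)}.
\end{aligned}
$$

Every error here is $O_p(\delta\tau)$. Uniformly in $t$, the right side of (A.9) thus equals

$$
\Sigma(\widetilde\theta-\theta_t)+O_p(\delta\tau)=(1-t)\Sigma\Delta+O_p(\delta\tau).
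$$

*Step 3: conclusion.* The path starts at a maximizer. Multiplying (A.9) by $\Delta^\top$ and integrating over $t$ gives

$$
0\ge L_n(\theta_1,s_1)-L_n(\widehat\theta,\widehat s)\ge\tfrac12\Delta^\top\Sigma\Delta-|\Delta|\,O_p(\delta\tau).
$$

So $|\Delta|=O_p(\delta\tau)$, and by (A.1),

$$
\sqrt n(\widehat\theta-\theta^0)=\Sigma^{-1}\sqrt n\,P_n\xi\widetilde D+O_p(\varepsilon_n).
$$

Replacing $\Sigma$ by $P_nw\widetilde D\widetilde D^\top$ changes the right side by $O_p(n^{-1/2})$. The vector $\xi\widetilde D$ has mean zero and covariance $\Sigma$, so the central limit theorem completes the proof of (i) and (ii). ∎

### A.4. Proof of Theorem 2

We verify (A.8) on $\Theta\times\mathcal S$ with $\nu=J/\sqrt n$.

*The population bound.* Let $d(\theta)$ be the distance from $\eta^0-T^\top\alpha$ to $\mathcal M_\beta$ in the $w$-weighted norm. By (C5)(b) and (c), it is continuous and positive for $\theta\ne\theta^0$. As $\beta\to\beta^0$, we have $\eta_{\theta,m}-\eta^0=v^\top D+o(|v|)$, uniformly in $\alpha$. Applying $I-\operatorname{Proj}_\beta$ and using (C5)(b) gives

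$$
d(\theta)=(v^\top\Sigma v)^{1/2}+o(|v|).
$$

By (C5)(b), (c) and compactness, the distance from $T^\top\alpha$ to $\mathcal M_\beta$ is at least a constant multiple of $|\alpha|$, uniformly on $\mathcal B$. So $d(\theta)/|v|$ is bounded below near $\theta^0$, for large $|\alpha|$, and on the compact set in between. That is, $d(\theta)\gtrsim|v|$ on $\Theta$.

With $\phi=\phi_{\theta,s}$, we have $d(\theta)^2\le Pw(\phi+\omega)^2$, so $|v|^2\lesssim P\phi^2+J^{-2r}$. By (C5)(a) and the boundedness of $(s^0)'$, also $\|f\|^2\lesssim P\{f(U_\beta)^\top Z\}^2\lesssim P\phi^2+|v|^2$. Therefore

$$
e^2\lesssim P\kappa_0\phi^2+J^{-2r}. \tag{A.10}
$$

*The sample bound.* For a knot interval $I$ of $H_\ell$, let $\sigma_{\ell I}(u)=\int_{I\cap[a,u]}(s^0_\ell)'$. This function has at most three polynomial pieces and a bounded Lipschitz constant. Taking the knot intervals to be disjoint, we have

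$$
\phi=\sum_{\ell,I}\big\{f_\ell(U_\beta)1(U_\beta\in I)+\sigma_{\ell I}(U_\beta)-\sigma_{\ell I}(U)\big\}Z_\ell+T^\top(\alpha-\alpha^0).
$$

Each summand is elementary. By (A.4) and Cauchy–Schwarz, their supremum norms add up to $O(Je)$. Hence $\phi^2$ is a sum of elementary functions whose supremum norms add up to $O(J^2e^2)$. Applying (A.5) with $A$ equal to the whole support gives

$$
|P_n\xi\phi|\le O_p(J/\sqrt n)\,e,\qquad |(P_n-P)\kappa_0\phi^2|\le O_p(J^2/\sqrt n)\,e^2=o_p(1)\,e^2.
$$

Together with (A.10), this proves (A.8).

By Lemma 3 and (2), all pairs with $L_n(\theta,s)\ge L_n(\theta^0,s^0)$ satisfy $e=O_p(J/\sqrt n+J^{-r})=o_p(n^{-1/4})$. With probability tending to one they all lie in $\Theta_n\times\mathcal S$, so the two sets of maximizers coincide. ∎
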